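\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BE}{\mathbb E}
\newcommand{\calC}{\mathcal C}
\newcommand{\calX}{\mathcal X}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\dfull}{d_{\mathrm{full}}}
\newcommand{\smallspace}{\vskip 2mm\noindent}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}

\title{Complete and Optimally Stable Invariants\\ for 3D Point Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Completeness of a descriptor of atomic environments helps in learning only if clearly different environments get clearly different descriptors. We determine how far this can be achieved. Consider atoms that keep a minimal distance, in a ball with room for $k$ of them. We construct a rotation and permutation invariant descriptor that reproduces the distance after optimal superposition and partial matching up to a factor $O(\sqrt{\log k})$, and prove that this order is optimal. Up to an additive error of any fixed inverse power of $k$, it is attained by $O(k\log k)$ features computable in polynomial time. The method also embeds the quotient of a Euclidean space by any finite orthogonal group $\Gamma$ into Hilbert space with distortion $O(\sqrt{\log|\Gamma|})$.
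\end{abstract}

\section*{Introduction}
Many machine learning models for molecules and materials see the environment of an atom only through a descriptor, a vector that is unchanged by rotations and by permutations of equal atoms \cite{BKC}. Descriptors of low body order can coincide on inequivalent environments \cite{P20}, and such pairs are now known up to body order eight \cite{DC}. This has prompted many constructions of complete descriptors and architectures \cite{WK,Nigam,DG,DADM}. Maennel, Unke and M\"uller \cite{MUM} proved that $6k-5$ polynomial invariants are enough for $k$ atoms, and showed how to generate invariants by matrix multiplication. The polynomial degree needed for completeness was determined in \cite{HDPD}.

However, two very different environments with \emph{almost} equal descriptors are nearly as harmful as two with equal ones. Near degeneracies have been observed for standard descriptors \cite{P21,PG}, and the search for a fingerprint whose distances follow the root mean square displacement (RMSD) goes back at least to \cite{Sadeghi}. Completeness theorems do not settle this. The distance bound of \cite{MUM} compares two sets of features with each other, and not with the geometry. In fact, differentiable invariants cannot satisfy a lower Lipschitz bound near symmetric configurations \cite{CIM}.

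This raises the question of \emph{how faithfully an invariant descriptor can reproduce the distances between configurations, and whether the optimum can be reached with few, efficiently computable features}. We answer both parts for atoms that keep a minimal distance from each other, as real atoms do.
\smallspace
Faithfulness is measured by the \emph{distortion}, the ratio of the upper to the lower Lipschitz constant. For labelled points, rotations can be removed with constant distortion \cite{BD,Derksen,BDMQV}. Quotients by finite groups always have finite distortion \cite{EB}, and max filtering gives a bound polynomial in the order of the group \cite{MQ}. For $k$ equal atoms these results combine to the bound $(k!)^{O(1)}$. Stability of point cloud networks is studied in \cite{SRD}. We know of no earlier bound for atomic environments that grows more slowly than a power of $k$.

\section*{Results and discussion}
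As in \cite{MUM}, a configuration is a finite set of colored points in $\BR^3$, the origin is fixed, and the group $G$ is $SO(3)$ or $O(3)$. We use the minimal distance between atoms as the unit of length. The atoms lie in a ball of radius $R$, which has room for $k\asymp R^3$ of them.

To compare two configurations, we rotate one of them and match atoms of the same color. A matched pair costs its squared distance, and an unmatched atom costs $1$. The distance $d(S,S')$ is the square root of the smallest total cost. Below $1$ this is the usual RMSD, without division by the number of atoms. It also compares environments of different composition.
\smallspace
{\bf General theorems:}
Here is a summary; the exact statements are in Appendix \ref{sec:thms}.

The {\bf Stability Theorem} (Theorem \ref{thm:stable}) gives an invariant descriptor $F$ with values in a Hilbert space such that
\[
 d(S,S')\ \le\ \|F(S)-F(S')\|\ \le\ C\sqrt{\log k}\;d(S,S')
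\]
for \emph{all} configurations, including symmetric and nearly symmetric ones. In particular $F$ is complete, and every property that is Lipschitz in $d$ is a Lipschitz function of $F$ with the same constant.

The {\bf Optimality Theorem} (Theorem \ref{thm:lower}) says that every descriptor loses a factor of order $\sqrt{\log k}$, however many features it has. This already happens for planar rings of equal atoms.

The {\bf Efficiency Theorem} (Theorem \ref{thm:eff}) attains the optimal order with $O(k\log k)$ features that can be evaluated in polynomial time, if an additive error such as $k^{-100}$ is allowed. This count is within a logarithmic factor of the number of degrees of freedom.
\smallspace
{\bf From covariant to invariant features:}
A stable \emph{covariant} descriptor is easy to find: the smeared atom density $x(S)$ has constant distortion. The difficulty is to remove the rotation. This is done by the {\bf Symmetrization Theorem} (Theorem \ref{thm:sym}), which holds for every compact group and does not depend on the dimension of the features. For finite groups it lowers the polynomial bound of \cite{MQ} to $O(\sqrt{\log|\Gamma|})$, for embeddings into Hilbert space.
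\smallspace
{\bf Matrix construction:}
Let $\phi_s$ be the feature map of a Gaussian kernel of width $s$. Our building block is the matrix square root
\[
 \Psi_s(x)=\Big(\int_G \phi_s(gx)\,\phi_s(gx)^T\,dg\Big)^{1/2},
\]
that is, the square root of a power spectrum taken after one nonlinear layer. The map $s\Psi_s$ is $2$--Lipschitz. It separates the orbit of $x$ from other orbits once $s$ is small enough to resolve that orbit.

No single width works for all $x$, and using all widths would destroy the Lipschitz bound. We therefore let $x$ choose $O(\log k)$ widths from the quantiles of $|gx-x|$ for a random rotation $g$. If an orbit is crowded at some scale, the width has to be smaller than that scale by a factor $\sqrt j$. But then about $j$ quantiles select this width, which makes up for the loss.

Indexing scales by the measure of balls is the idea of measured descent \cite{KLMN}; see also \cite{CNR}. Gaussians at several scales were used to embed flat tori in \cite{HR,ART}, and square roots of Gram matrices were used for labelled points in \cite{BD,Derksen}. Our lower bound finds, among the vibrations of a ring, flat tori to which the Fourier argument of Khot and Naor \cite{KN} applies.
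\smallspace
{\bf Limitations:}
The results are asymptotic. We have not optimized constants or running times, and we report no experiments. The descriptors are Lipschitz but not everywhere differentiable. This cannot be avoided: for any smooth descriptor, including those of \cite{MUM}, there are pairs at distance $d\to0$ whose descriptors differ by $O(d^{\,p})$, with $p\ge R/2$ (Appendix \ref{sec:lower}). For point clouds without a minimal distance, compared by perfect matchings only, we obtain the weaker bound $O(\sqrt{k\log k})$. We do not know whether the additive error in the Efficiency Theorem can be removed.

\appendix
\bigskip\noindent{\huge\bf Appendix}
\section*{Organization of the appendix}
{\bf A. Configurations and distances} fixes the notation.\\
{\bf B. General theorems} contains the exact statements.\\
{\bf C. Pseudo code} lists the steps that compute the descriptor.\\
{\bf D. Some background} states the tools taken from the literature.\\
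{\bf E. Proof of Theorem \ref{thm:sym}} treats one width and then combines widths.\\
{\bf F. Proof of Theorem \ref{thm:stable}} applies Theorem \ref{thm:sym} to rotations at large distances, and to permutations at small distances.\\
{\bf G. Proof of Theorem \ref{thm:lower}} constructs the rings.\\
{\bf H. Proof of Theorem \ref{thm:eff}} passes to finitely many features.

\section{Configurations and distances}
Fix a finite set $\calC$ of colors and $R\ge2$. Let $\calX$ be the set of configurations of colored points in the closed ball of radius $R$ about the origin, with pairwise distances at least $1$. Let $k$ be the largest number of points in such a configuration, so $k\asymp R^3$. Put
\[
 d_0(S,S')^2=\min_P\Big(\sum_{(\vv r,\vv r')\in P}|\vv r-\vv r'|^2+|S|+|S'|-2|P|\Big),
\]
where $P$ runs over the partial matchings between $S$ and $S'$ that respect colors. This is the GOSPA distance of \cite{GOSPA}, with colors added. Let
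\[
 d(S,S')=\min_{g\in G}d_0(S,gS').
\]
The \emph{composition} of $S$ is its number of points of each color. For two configurations of equal composition, $\dfull$ is defined like $d$, but with perfect matchings only. If $d(S,S')<1$, the compositions agree and $d=\dfull$.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. They are absolute, except that in Theorem \ref{thm:eff} they may depend on $|\calC|$.

\section{General theorems}\label{sec:thms}
Let a compact group $\Gamma$, with Haar probability measure $\mu$, act continuously and orthogonally on a separable real Hilbert space $V$. Write
\[
 \delta(x,y)=\min_{g\in\Gamma}|x-gy|,\qquad m_x(u)=\mu\{g:|gx-x|\le u\}.
\]

\begin{theorem}[Symmetrization]\label{thm:sym}
Let $a\ge0$, $b>0$, $0<m_0\le1$ and $n\ge2$. There is a $\Gamma$--invariant map $\Phi$ from $V$ to a Hilbert space with the following properties.
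\begin{enumerate}
\item For all $x,y\in V$,
\[
 \|\Phi(x)\|\le Cb\sqrt{\log n},\qquad \|\Phi(x)-\Phi(y)\|\le C\sqrt{\log n}\;\delta(x,y).
\]
\item Suppose that $x$ satisfies
\begin{equation}\label{eq:hyp}
 m_x(a)\ge m_0,\qquad m_x(u)\le n\,m_0\,2^{u^2/b^2}\quad\text{for all }u\ge0.
\end{equation}
Then every $y$ with $\min(\delta(x,y),b)\ge36a$ satisfies
\[
 \|\Phi(x)-\Phi(y)\|\ge\tfrac1{288}\min(\delta(x,y),b).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:finite}
If $\Gamma$ is finite and nontrivial, then $(V/\Gamma,\delta)$ embeds into Hilbert space with distortion at most $C\sqrt{\log|\Gamma|}$.
\end{corollary}

\begin{theorem}[Stability]\label{thm:stable}\
\begin{enumerate}
\item There is a $G$--invariant map $F$ from $\calX$ to a Hilbert space such that for all $S,S'\in\calX$,
\[
 d(S,S')\le\|F(S)-F(S')\|\le C\sqrt{\log k}\;d(S,S').
\]
\item The space of all multisets of $\kappa\ge2$ colored points in $\BR^3$ with a fixed composition, taken modulo $G$ with the distance $\dfull$, embeds into Hilbert space with distortion at most $C\sqrt{\kappa\log\kappa}$.
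\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $R$ be sufficiently large and $0\le\epsilon\le10^{-3}$. Let $F$ be a continuous $G$--invariant map from $\calX$ to a Hilbert space such that
\begin{equation}\label{eq:approx}
 d(S,S')-\epsilon\le\|F(S)-F(S')\|\le D\,d(S,S')+\epsilon\quad\text{for all }S,S'\in\calX.
\end{equation}
Then $D\ge c\sqrt{\log k}$.
\end{theorem}

\begin{theorem}[Efficiency]\label{thm:eff}
Let $0<\epsilon\le1$. One can draw at random, in time polynomial in $k/\epsilon$, the parameters of a $G$--invariant Lipschitz map $F:\calX\to\BR^N$ with $N\le Ck\log(k/\epsilon)$, such that with probability at least $1/2$ the bounds \eqref{eq:approx} hold with $D=C\sqrt{\log(k/\epsilon)}$. In that event $F(S)$ can be evaluated to accuracy $\eta\le1$ with a number of real operations polynomial in $k/(\epsilon\eta)$.
\end{theorem}
\noindent
One draw works for all pairs of configurations simultaneously.

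\section{Pseudo code}
The descriptor of Theorem \ref{thm:eff} is computed as follows. The parameters are specified in Appendices \ref{sec:sym} and \ref{sec:eff}.
\begin{enumerate}
\item {\bf Densities:} For each $g$ in a quadrature grid on $G$, sample the atom density $x(gS)$.
\item {\bf Widths:} Sort the numbers $|x(gS)-x(S)|$. Read off the quantiles $\rho_t$ and the widths $\sigma_t$ of \eqref{eq:widths}.
\item {\bf Matrices:} For each power of two $s$ in the range given in Appendix \ref{sec:eff}, apply random Fourier features of width $s/60$ to the densities. Average their outer products over $g$ and take the matrix square root.
\item {\bf Output:} Multiply these matrices by the weights $w_s(\sigma_t)$, concatenate them, and apply a fixed random projection to $\BR^N$.
\end{enumerate}

\section{Some background}
By Schoenberg's theorem \cite{Schoenberg}, for each $s>0$ there is a map $\phi_s$ from $V$ to a real Hilbert space with
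\[
 \langle\phi_s(x),\phi_s(y)\rangle=e^{-|x-y|^2/s^2}.
\]
Its values are unit vectors, and $\|\phi_s(x)-\phi_s(y)\|\le\sqrt2\,|x-y|/s$.

For operators, $\|\cdot\|$ is the Hilbert--Schmidt norm, $\|\cdot\|_1$ is the trace norm, and $|A|=(A^*A)^{1/2}$. We have $\|AB^*\|_1\le\|A\|\,\|B\|$. So an integral operator $K$ with kernel $\langle\alpha(g),\beta(h)\rangle$, for Hilbert space valued functions $\alpha,\beta$, satisfies
\begin{equation}\label{eq:factor}
 \|K\|_1\le\|\alpha\|_{L^2}\|\beta\|_{L^2}.
\end{equation}

For Hilbert--Schmidt operators $A,B:H\to H'$ let
\[
 \Delta(A,B)^2=\inf_U\|A-UB\|^2=\|A\|^2+\|B\|^2-2\|AB^*\|_1,
\]
where $U$ runs over the orthogonal operators of $H'$. Then
\begin{equation}\label{eq:AY}
 \Delta(A,B)\le\big\|\,|A|-|B|\,\big\|\le\sqrt2\,\Delta(A,B).
\end{equation}
The left inequality follows from $\Tr(|A||B|)\le\|AB^*\|_1$, by polar decomposition. The right one is the Araki--Yamagami inequality $\|\,|A|-|B|\,\|\le\sqrt2\|A-B\|$ of \cite{AY}, applied to $A$ and $UB$.

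\section{Proof of Theorem \ref{thm:sym}}\label{sec:sym}
\subsection{One width}
Define the operator $A_x$, with values in $L^2(\Gamma)$, by $(A_xf)(g)=\langle\phi_s(gx),f\rangle$. Put
\[
 \Psi_s(x)=|A_x|=\Big(\int_\Gamma\phi_s(gx)\otimes\phi_s(gx)\,dg\Big)^{1/2}.
\]
This is a positive operator of norm $\|\Psi_s(x)\|=1$, and it depends only on the orbit of $x$. By \eqref{eq:AY},
\begin{equation}\label{eq:lip}
 \|\Psi_s(x)-\Psi_s(y)\|\le2\,\delta(x,y)/s .
\end{equation}
The next lemma gives a converse, under an assumption on the orbit of $x$ alone.

\begin{lemma}\label{lem:one}
Let $\delta=\delta(x,y)$, $0<r\le\delta/36$ and $\sigma>0$. Suppose that
\begin{equation}\label{eq:growth}
 m_x(u)<2^{1+\lfloor u^2/\sigma^2\rfloor}\,m_x(r)\qquad\text{for all }u\ge0.
\end{equation}
Then for $0<s\le\sigma/40$,
\[
 \|\Psi_s(x)-\Psi_s(y)\|\ge\min\Big(1,\frac{\delta}{12s}\Big).
\]
\end{lemma}
\begin{proof}
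We may assume $|x-y|=\delta$. Write $m=m_x(r)$ and $\phi=\phi_s$. Let $Z$ be a maximal subset of the orbit $\Gamma x$ with pairwise distances greater than $2r$. Every point of the orbit is within $2r$ of $Z$. The sets $\{g:|gx-z|\le r\}$, for $z\in Z$, are disjoint and have measure $m$. Hence $|Z|\le1/m$, and for $z_0\in Z$,
\begin{equation}\label{eq:count}
 \#\{z\in Z:|z-z_0|\le u\}\le m_x(u+r)/m<2^{1+\lfloor(u+r)^2/\sigma^2\rfloor}.
\end{equation}

\smallspace{\bf Case 1: $\delta\ge4s$.}
The operator $A_xA_y^*$ has kernel $e^{-|gx-hy|^2/s^2}$. Partition $\Gamma$ into measurable sets $\Gamma_z$, $z\in Z$, with $|gx-z|\le2r$ on $\Gamma_z$. For $g\in\Gamma_z$ put $p=(gx-z)/s$ and $q=(hy-z)/s$. Then the kernel is
\[
 e^{-|p-q|^2}=\big\langle e^{|p|^2}\phi_1(\sqrt2\,p),\ e^{-|q|^2/2}\phi_1(q/\sqrt2)\big\rangle .
\]
By \eqref{eq:factor}, the part of the operator with $g\in\Gamma_z$ has trace norm at most $\mu(\Gamma_z)^{1/2}e^{4r^2/s^2}I^{1/2}$, where
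\[
 I=\int_\Gamma e^{-|hy-z|^2/s^2}dh=\int_\Gamma e^{-|hy-x|^2/s^2}dh .
\]
Since $\sum_z\mu(\Gamma_z)^{1/2}\le|Z|^{1/2}$, this gives $\|A_xA_y^*\|_1^2\le e^{8r^2/s^2}I/m$.

We have $|hy-x|\ge\delta$, and therefore $|hx-x|\le2|hy-x|$. It follows that $|hy-x|^2\ge\delta^2/2+|hx-x|^2/8$. Split the integral according to $j=\lfloor|hx-x|^2/\sigma^2\rfloor$. By \eqref{eq:growth} and $s\le\sigma/40$,
\[
 I\le e^{-\delta^2/(2s^2)}\sum_{j\ge0}e^{-200j}\,2^{j+1}m\le3m\,e^{-\delta^2/(2s^2)} .
\]
So $\|A_xA_y^*\|_1^2\le3e^{-\delta^2/(4s^2)}\le3e^{-4}<1/4$. Now \eqref{eq:AY} gives $\|\Psi_s(x)-\Psi_s(y)\|\ge1$.

\smallspace{\bf Case 2: $\delta<4s$.}
Here $r<s/9$. By \eqref{eq:count}, distinct $z,z_0\in Z$ satisfy $|z-z_0|+r\ge\sigma$. For $j\ge1$, at most $2^{(j+1)^2}$ points $z$ satisfy $j\sigma\le|z-z_0|+r<(j+1)\sigma$, and these have $|z-z_0|\ge20js$. Thus
\begin{equation}\label{eq:tail}
 \sum_{z\in Z\setminus\{z_0\}}e^{-|z-z_0|^2/s^2}\le\sum_{j\ge1}2^{(j+1)^2}e^{-400j^2}<\frac1{100}.
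\end{equation}
So all eigenvalues of the Gram matrix of the $\phi(z)$, $z\in Z$, are at least $99/100$. Let $Q$ be the projection onto the orthogonal complement of these vectors. For every $g$,
\begin{equation}\label{eq:Qx}
 \|Q\phi(gx)\|\le2\sqrt2\,r/s\le\delta/(12s).
\end{equation}

Now fix $h$, and choose $z_0\in Z$ within $2r$ of $hx$. The vector $v=(hy-z_0)/s$ satisfies $\delta/s\le|v|\le5$. Put $f=\phi(hy)-e^{-|v|^2}\phi(z_0)$. Then $Qf=Q\phi(hy)$, $f\perp\phi(z_0)$, and
\[
 \|f\|^2=1-e^{-2|v|^2}\ge|v|^2/26 .
\]
For $z\ne z_0$ put $w=(z-z_0)/s$, so that $|w|\ge20$. By convexity of the exponential function,
\[
 |\langle f,\phi(z)\rangle|=e^{-|v|^2-|w|^2}\,\big|e^{2\langle v,w\rangle}-1\big|
 \le|v|\,e^{10|w|-|w|^2}\le|v|\,e^{-|w|^2/2}.
\]
By \eqref{eq:tail} and the eigenvalue bound, $\|f-Qf\|^2\le|v|^2/99$. As $\frac1{26}-\frac1{99}\ge\frac1{36}$, we obtain
\begin{equation}\label{eq:Qy}
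 \|Q\phi(hy)\|\ge|v|/6\ge\delta/(6s).
\end{equation}
Finally $\|Q\Psi_s(x)\|^2=\int\|Q\phi(gx)\|^2dg$, and likewise for $y$. So \eqref{eq:Qx} and \eqref{eq:Qy} give
\[
 \|\Psi_s(x)-\Psi_s(y)\|\ge\|Q\Psi_s(y)\|-\|Q\Psi_s(x)\|\ge\delta/(12s).\qedhere
\]
\end{proof}

\subsection{Choosing the widths}
For integers $t\ge0$ define
\begin{equation}\label{eq:widths}
 \rho_t(x)=\min\{u\ge0:m_x(u)\ge2^tm_0\},\qquad
 \sigma_t(x)=\min\Big(b,\ \min_{j\ge0}\frac{\rho_{t+j}(x)}{\sqrt{j+1}}\Big),
\end{equation}
with $\rho_t=\infty$ if $2^tm_0>1$. These functions are invariant, and nondecreasing in $t$. Since $x\mapsto|gx-x|$ is $2$--Lipschitz for each $g$, so are all finite $\rho_t$ and all $\sigma_t$.

For $s\in2^{\BZ}$ let $w_s(\sigma)$ be the distance from $\sigma$ to $\BR\setminus(s/2,4s)$. The function $w_s$ is $1$--Lipschitz. For $\sigma\ge0$ it is at most $\min(2s,\sigma)$, and on $[s,2s]$ it is at least $s/2$. For a given $\sigma$ it is nonzero for at most three values of $s$. Put $T=\lceil\log_2n\rceil+1$ and
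\begin{equation}\label{eq:Phi}
 \Phi(x)=\bigoplus_{t=1}^{2T}\ \bigoplus_{s\in2^{\BZ}}w_s(\sigma_t(x))\,\Psi_{s/60}(x).
\end{equation}

\smallspace{\bf Part 1.}
Clearly $\|\Phi(x)\|^2\le6Tb^2$. At most $12T$ blocks of $\Phi(x)-\Phi(y)$ are nonzero. By \eqref{eq:lip}, each has norm at most $(2+2s\cdot120/s)\,\delta(x,y)$. This proves part 1.

\smallspace{\bf Part 2.}
Let $\delta=\delta(x,y)>0$ and $r=\min(\delta,b)/36\ge a$. All $\rho_t$ and $\sigma_t$ are now evaluated at $x$. Hypothesis \eqref{eq:hyp} gives
\begin{equation}\label{eq:rho}
 \rho_0\le a,\qquad \rho_t^2\ge b^2(t-\log_2n).
\end{equation}
So the first index $\tau$ with $\rho_\tau>r$ satisfies $1\le\tau\le T$, and $m_x(r)\ge2^{\tau-1}m_0$.

Put $\sigma=\sigma_\tau>0$. For $u\ge0$ and $j=\lfloor u^2/\sigma^2\rfloor$ we have $u<\sigma\sqrt{j+1}\le\rho_{\tau+j}$. Hence $m_x(u)<2^{\tau+j}m_0\le2^{1+j}m_x(r)$, which is \eqref{eq:growth}.

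Call $t\in\{1,\dots,2T\}$ \emph{good} if $\sigma\le\sigma_t\le\sqrt2\,\sigma$. For a good $t$ choose $s\in2^{\BZ}$ with $s\le\sigma_t\le2s$. Then $s\ge\sigma/2$ and $s/60\le\sigma/40$. Unit vectors $\Psi,\Psi'$ with $\langle\Psi,\Psi'\rangle\ge0$ satisfy, for all real $w,w'$,
\[
 \|w\Psi-w'\Psi'\|^2\ge w^2\big(1-\langle\Psi,\Psi'\rangle^2\big)\ge\tfrac12w^2\|\Psi-\Psi'\|^2 .
\]
This applies to our positive operators. By Lemma \ref{lem:one}, the block $(t,s)$ therefore contributes at least
\begin{equation}\label{eq:block}
 \tfrac18\min(s^2,25\delta^2)\ge\tfrac1{32}\min(\sigma^2,\delta^2)
\end{equation}
to $\|\Phi(x)-\Phi(y)\|^2$.

If $\sigma\ge b/2$, the good index $t=\tau$ alone contributes at least $r^2/32$.

Otherwise there is a $j\ge0$ with $(j+1)\sigma^2=\rho_{\tau+j}^2>r^2$. From \eqref{eq:rho} and $\sigma<b/2$ we get $j+1-\log_2n<(j+1)/4$, so $j+1\le2T$. Every $t$ with $\tau\le t\le\tau+\lfloor j/2\rfloor$ is good, because $t\le2T$ and
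\[
 \sigma\le\sigma_t\le\frac{\rho_{\tau+j}}{\sqrt{j+1-(t-\tau)}}\le\sqrt2\,\sigma .
\]
There are at least $(j+1)/2$ such indices. By \eqref{eq:block} they contribute at least $\frac1{64}\min((j+1)\sigma^2,\delta^2)\ge r^2/64$.

In both cases $\|\Phi(x)-\Phi(y)\|\ge r/8$, which proves part 2. \qed
\smallspace
For later use, note that $\sigma\ge r/\sqrt{2T}$ in both cases. So part 2 remains true if all blocks with $s<a/(3\sqrt T)$ are deleted.

\subsection{Proof of Corollary \ref{cor:finite}}
With $a=0$, $n=|\Gamma|$ and $m_0=1/n$, hypothesis \eqref{eq:hyp} holds for all $x$ and all $b$. Let $\Phi_b$ be the resulting map. The kernels $\|\Phi_b(x)-\Phi_b(y)\|^2$ are conditionally negative definite, and they are pointwise bounded as $b\to\infty$. A pointwise cluster point is again conditionally negative definite and vanishes on the diagonal, so it is a squared Hilbert space distance \cite{Schoenberg}. It lies between $c\,\delta^2$ and $C\log n\cdot\delta^2$. \qed

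\section{Proof of Theorem \ref{thm:stable}}
\subsection{Large distances}\label{sec:large}
Let $\psi(\vv r)$ be the positive multiple of $\max(0,\frac14-|\vv r|)$ with $L^2$--norm $1$. The density of $S$ is
\[
 x(S)=\Big(\sum_{\vv r\in S_\gamma}\psi(\cdot-\vv r)\Big)_{\gamma\in\calC}\in L^2(\BR^3)^{\calC},
\]
where $S_\gamma$ is the set of points of color $\gamma$. We have $x(gS)=g\,x(S)$ and $|x(S)|^2=|S|\le k$.

\begin{lemma}\label{lem:density}
For $S,S'\in\calX$ we have $|x(S)-x(S')|\asymp d_0(S,S')$.
\end{lemma}
\begin{proof}
The pairs of equal color at distance less than $1/2$ form a matching $P_0$, because both configurations are $1$--separated. The bumps of all other pairs are orthogonal. For $|\vv v|\le1/2$ we have $\|\psi-\psi(\cdot-\vv v)\|_{L^2}\asymp|\vv v|$. Here the upper bound holds because $\psi$ is Lipschitz, and the lower bound follows from Plancherel's formula, because $\hat\psi\neq0$ near the origin. So $|x(S)-x(S')|^2$ is comparable to the cost of $P_0$.

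This cost is at least $d_0^2$. Conversely, deleting the pairs at distance at least $1/2$ from an optimal matching multiplies its cost by at most $8$. What remains is a subset of $P_0$, and adding the other pairs of $P_0$ only lowers the cost.
\end{proof}

Let $0<\epsilon\le1$. We apply Theorem \ref{thm:sym} to $\Gamma=G$ acting on densities. By Lemma \ref{lem:density}, $\delta(x(S),x(S'))\asymp d(S,S')$, and
\begin{equation}\label{eq:speed}
 |g\,x(S)-x(S)|\le CR\sqrt k\,\|g-Id\| .
\end{equation}
Take $a=c\epsilon$ and $b=2\sqrt k$, so that $\delta\le b$ on densities. By \eqref{eq:speed}, $m_x(a)\ge c\,(a/(R\sqrt k))^3$. So \eqref{eq:hyp} holds for all densities, with $m_0=1/n$ and $n\le(k/\epsilon)^{C}$. We obtain an invariant map $\Phi^\epsilon$ on $\calX$ with
\begin{equation}\label{eq:large}
\begin{aligned}
 \|\Phi^\epsilon(S)-\Phi^\epsilon(S')\|&\le C\sqrt{\log(k/\epsilon)}\;d(S,S')&&\text{always},\\
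 \|\Phi^\epsilon(S)-\Phi^\epsilon(S')\|&\ge c\,d(S,S')&&\text{if }d(S,S')\ge\epsilon .
\end{aligned}
\end{equation}

\subsection{Labelled points}
The bound \eqref{eq:large} degenerates as $\epsilon\to0$. At small distances we therefore remove the rotations first and the permutations second. The first step is known \cite{BD,Derksen,BDMQV}; we include a short proof.

Write $\kappa$ labelled points as the columns of $Y\in\BR^{3\times\kappa}$. Let $\lambda(Y)$ be the third singular value of $Y$, which is $0$ if the rank is less than $3$. Let $\chi(Y)\in\bigwedge^3\BR^\kappa$ be the wedge product of the rows, rescaled to length $\lambda(Y)$. Put $E(Y)=|Y|$ if $G=O(3)$, and $E(Y)=(|Y|,\chi(Y))$ if $G=SO(3)$. The map $E$ is $G$--invariant. It is equivariant under permutations of the columns, which act orthogonally on its target.

\begin{lemma}\label{lem:labelled}
With $e_G=\min_{g\in G}\|Y-gY'\|$ we have $\frac14e_G\le\|E(Y)-E(Y')\|\le3e_G$.
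\end{lemma}
\begin{proof}
For $O(3)$ this follows from \eqref{eq:AY}, so let $G=SO(3)$.

If $Y$ has rank $3$, rotate it so that its rows are orthogonal. A variation $\dot Y$ then moves the unit vector $\chi/\lambda$ at speed at most $\|\dot Y\|/\lambda$. As $\lambda$ is $1$--Lipschitz, $\chi$ has derivative at most $2$ along lines in the set of rank $3$ matrices. Also $\chi$ is continuous, and a line through a matrix of rank $3$ contains only finitely many matrices of lower rank. So $\chi$ is $2$--Lipschitz everywhere, which gives the upper bound.

For the lower bound, use \eqref{eq:AY} to choose $h\in O(3)$ with $e:=\|Y-hY'\|\le\|\,|Y|-|Y'|\,\|$. If $\det h=1$ we are done. Otherwise $\chi(hY')=-\chi(Y')$, so
\[
 2\lambda(Y)\le\|\chi(Y)-\chi(Y')\|+\|\chi(Y)-\chi(hY')\|\le\|\chi(Y)-\chi(Y')\|+2e .
\]
Reflection in the last singular direction moves $Y$ by $2\lambda(Y)$. Hence $e_G\le e+2\lambda(Y)\le4\|E(Y)-E(Y')\|$.
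\end{proof}

Fix a composition with $\kappa$ points, and let $\Sigma$ be the group of permutations that preserve colors. By Lemma \ref{lem:labelled}, the distance between the $\Sigma$--orbits of $E(Y)$ and $E(Y')$ is comparable to $\dfull$. Since $|\Sigma|\le\kappa!$, Corollary \ref{cor:finite} proves part 2 of Theorem \ref{thm:stable}.

\subsection{Small distances}
For a configuration in $\calX$, only a few permutations move $E(Y)$ by a small amount. Suppose $\|E(Y\pi)-E(Y)\|\le1/20$. By Lemma \ref{lem:labelled} there is a $g_\pi\in G$ with $\|Y\pi-g_\pi Y\|\le1/5$. If two such permutations satisfy $\|g_\pi-g_{\pi'}\|\le1/(2R)$, then corresponding columns of $Y\pi$ and $Y\pi'$ are at distance at most $\frac15+\frac12+\frac15<1$. This forces $\pi=\pi'$. So there are at most $n=CR^3$ such permutations.

Now take $\Gamma=\Sigma$, $a=0$, $m_0=1/|\Sigma|$ and $b=1/(20k)$. Then $x=E(Y)$ satisfies \eqref{eq:hyp}. For $u\le1/20$ this is the count just made. For larger $u$ it follows from $|\Sigma|\le2^{k^2}\le2^{u^2/b^2}$.

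Apply Theorem \ref{thm:sym} for each composition, and place the results in mutually orthogonal spaces. This defines an invariant map $\Phi^0$ on $\calX$. It is $C\sqrt{\log k}$--Lipschitz for $d$: for pairs with $d<1$ we use $d=\dfull$, and for the other pairs we use the bound on $\|\Phi^0\|$. Moreover $\|\Phi^0(S)-\Phi^0(S')\|\ge c\,d(S,S')$ whenever $d(S,S')\le1/(20k)$.

A constant multiple of $\Phi^0\oplus\Phi^{\epsilon}$, with $\epsilon=1/(20k)$, proves part 1. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
\subsection{Vibrating rings}
Choose a prime $p$ with $R/2\le p\le R$, and let $m=\lceil8\ln(4p)\rceil$. The number of $\xi\in\BZ^m$ with $|\xi|^2\le m/100$ is at most
\[
 e^{0.04m}\Big(\sum_{z\in\BZ}e^{-4z^2}\Big)^m\le e^{0.08m},
\]
which is less than $p$ for large $R$. For each such $\xi\ne0$, a uniformly random $\nu\in(\BZ/p)^m$ satisfies $\xi\cdot\nu=0$ with probability $1/p$. So we can fix $\nu$ such that
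\begin{equation}\label{eq:dual}
 \xi\in\BZ^m\setminus\{0\},\quad\xi\cdot\nu\equiv0\pmod p\qquad\Longrightarrow\qquad|\xi|^2>m/100 .
\end{equation}
For large $R$ this implies that the $2m$ residues $\pm\nu_l$ are nonzero and distinct.

For $\theta\in(\BR/2\pi\BZ)^m$ and $j\in\BZ/p$ put
\[
 u_j(\theta)=(200pm)^{-1/2}\sum_{l=1}^m\cos(\theta_l+2\pi\nu_lj/p).
\]
By orthogonality of characters,
\begin{equation}\label{eq:u}
 |u(\theta)|=\frac1{20},\qquad|u(\theta)-u(\theta')|^2=\frac1{400m}\sum_l|e^{i\theta_l}-e^{i\theta'_l}|^2 .
\end{equation}
Let $S_\theta$ consist of $p$ points of one color in the $xy$--plane, with point $j$ at angle $2\pi j/p$ and radius $p/4+u_j(\theta)$. For large $p$, neighbors on the ring have distance between $1.4$ and $1.7$, and all other distances exceed $2.9$. So $S_\theta\in\calX$.

We have $d(S_\theta,S_{\theta'})\le|u(\theta)-u(\theta')|\le1/10$. An optimal matching is therefore perfect and moves no point by more than $1/10$. It sends neighbors to neighbors, so it has the form $j\mapsto\pm j+j_0$. Since $G$ preserves radii,
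\begin{equation}\label{eq:ring}
 d(S_\theta,S_{\theta'})\ge\min_{\pm,\,j_0}\big|u(\theta)-u\big(\pm(\theta'+2\pi j_0\nu/p)\big)\big| .
\end{equation}

Let $\theta,\theta'$ be independent and uniform. For each of the $2p$ choices in \eqref{eq:ring}, the sum in \eqref{eq:u} has $m$ independent terms in $[0,4]$ with mean $2$. By Hoeffding's inequality it is below $m$ with probability at most $e^{-m/8}\le1/(4p)$. Hence $d(S_\theta,S_{\theta'})\ge1/20$ with probability at least $1/2$.

\subsection{The Fourier argument}
We follow \cite{KN}. Let $f(\theta)=F(S_\theta)$. Replacing $\theta$ by $\theta+2\pi\nu/p$ rotates $S_\theta$. So the Fourier coefficient $\hat f(\xi)$ vanishes unless $\xi\cdot\nu\equiv0\pmod p$. Let $\zeta$ be a centered Gaussian vector with covariance $Id/m$, independent of $\theta$. By Parseval's formula and \eqref{eq:dual},
\[
 \BE\|f(\theta+\zeta)-f(\theta)\|^2=2\sum_\xi\big(1-e^{-|\xi|^2/(2m)}\big)\|\hat f(\xi)\|^2
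 \ge\frac1{201}\,\BE\|f(\theta)-f(\theta')\|^2 .
\]
By \eqref{eq:u}, $\BE\,d(S_{\theta+\zeta},S_\theta)^2\le1/(400m)$. Using \eqref{eq:approx} on both sides gives
\[
 \frac{D^2}{200m}+2\epsilon^2\ge\frac1{402}\Big(\frac1{20}-\epsilon\Big)^2 .
\]
For $\epsilon\le10^{-3}$ this forces $D^2\ge cm$, and $m\asymp\log k$. \qed
\smallspace
The same proof, applied to the vectors $u(\theta)$, shows that Corollary \ref{cor:finite} has the right order for cyclic shifts of $\BR^p$.

\subsection{Smooth descriptors}
Consider the ring $S_z$ with $u_j=\mathrm{Re}(ze^{2\pi ij/p})$, for small complex $z$. If $F$ is smooth and invariant, then $F(S_z)$ is unchanged under $z\mapsto e^{2\pi i/p}z$. So its Taylor polynomial of degree $p-1$ at $0$ depends only on $|z|$. For real $z\searrow0$, the rings $S_z$ and $S_{e^{i\pi/p}z}$ thus have descriptors at distance $O(z^p)$. By the argument for \eqref{eq:ring}, their own distance is at least a fixed multiple of $z$.

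\section{Proof of Theorem \ref{thm:eff}}\label{sec:eff}
Call a quantity \emph{polynomial} if it is at most $(k/\epsilon)^C$. Call an error \emph{negligible} if it can be made smaller than any prescribed power of $\epsilon/k$, uniformly on $\calX$, while all sizes stay polynomial.

Start with the map $\Phi^\epsilon$ of Section \ref{sec:large}, and delete from \eqref{eq:Phi} the blocks with $s<a/(3\sqrt T)$. This preserves \eqref{eq:large}. The blocks with $s\ge2b$ vanish. So $O(\log^2(k/\epsilon))$ blocks remain, and their weights and inverse widths are polynomial.

\subsection{Finite matrices}
Fix one of the remaining kernel widths, and call it $s$. Replace $x(S)$ by the step function $\tilde x(S)$ obtained by sampling on a fine cubic grid. It lies in a space of polynomial dimension, and $|\tilde x(S)-x(S)|$ is negligible because $\psi$ is Lipschitz.

Draw independent centered Gaussian vectors $\omega_1,\dots,\omega_M$ in this space, with covariance $2s^{-2}Id$. Define the unit vector
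\[
 \tilde\phi(S)=M^{-1/2}\big(\cos\langle\omega_i,\tilde x(S)\rangle,\ \sin\langle\omega_i,\tilde x(S)\rangle\big)_{i\le M}.
\]
By \cite[Claim 1]{RR}, such features approximate the Gaussian kernel within $\beta$, uniformly on a ball, with high probability. The required $M$ is polynomial in $1/\beta$, the dimension, and the ratio of the radius to $s$. So for any inverse polynomial $\beta$, a polynomial $M$ ensures the following with probability at least $0.9$: for all remaining widths the $|\omega_i|$ are polynomial, and
\begin{equation}\label{eq:rff}
 \big|\langle\tilde\phi(S),\tilde\phi(S')\rangle-e^{-|x(S)-x(S')|^2/s^2}\big|\le\beta\qquad\text{for all }S,S'\in\calX .
\end{equation}
Put $\tilde\Psi_s(S)=\big(\int_G\tilde\phi(gS)\tilde\phi(gS)^Tdg\big)^{1/2}$. This matrix is exactly invariant and has norm $1$. Define $\tilde\Phi$ by using $\tilde\Psi$ in place of $\Psi$, with unchanged weights.

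\subsection{Comparison of distances}
For given $S,S'$, let $K$ and $\tilde K$ be the operators on $L^2(G)$ with kernels $\langle\phi_s(x(gS)),\phi_s(x(hS'))\rangle$ and $\langle\tilde\phi(gS),\tilde\phi(hS')\rangle$.

Partition $G$ into $J\le C\alpha^{-3}$ cells of diameter at most $\alpha$, and replace $g$ and $h$ by representatives of their cells. By \eqref{eq:speed}, this moves the exact feature vectors by at most $\Lambda\alpha$, where $\Lambda=CR\sqrt k/s$. By \eqref{eq:rff}, it moves the approximate ones by at most $\Lambda\alpha+\sqrt{2\beta}$. The two resulting operators differ by an operator of rank at most $J$ and Hilbert--Schmidt norm at most $\beta$. With \eqref{eq:factor} we get
\[
 \|K-\tilde K\|_1\le4\Lambda\alpha+2\sqrt{2\beta}+\sqrt J\,\beta .
\]
This is negligible if we choose first $\alpha$ and then $\beta$.

By \eqref{eq:AY}, the squared distance between the two matrices $\Psi_s$ lies between $2-2\|K\|_1$ and twice this number. The same holds for $\tilde\Psi_s$ and $\tilde K$. For unit vectors we have
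\[
 \|w\Psi-w'\Psi'\|^2=(w-w')^2+ww'\|\Psi-\Psi'\|^2 .
\]
So the squared distances of $\tilde\Phi$ and of the truncated $\Phi^\epsilon$ agree up to a factor $2$ and a negligible error. Thus $\tilde\Phi$ satisfies \eqref{eq:large} up to a negligible error. By \eqref{eq:AY} and the bound on the $\omega_i$, it also has a polynomial Lipschitz constant.

\subsection{Number of features and running time}
Divide the ball into cubes of inverse polynomial diameter, and choose one configuration in $\calX$ for each pattern of colored occupied cubes that occurs. This gives a net of $\calX$ with at most $\exp(Ck\log(k/\epsilon))$ elements.

We use the Johnson--Lindenstrauss lemma \cite{JL}: a normalized Gaussian matrix with $C\log q$ rows preserves all distances among $q$ given points up to a factor $2$, with probability at least $0.9$. Apply it to the image of the net under $\tilde\Phi$, and call the matrix $\Pi$. It has $N\le Ck\log(k/\epsilon)$ rows. With probability at least $0.9$, its norm is at most a constant times the square root of the dimension of the target of $\tilde\Phi$. This bound is polynomial and does not depend on the net. So passing from arbitrary configurations to net points causes a negligible error in $\Pi\tilde\Phi$.

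Hence a constant multiple $F$ of $\Pi\tilde\Phi$ satisfies \eqref{eq:approx} with $D=C\sqrt{\log(k/\epsilon)}$. For pairs with $d<\epsilon$ the lower bound is trivial.

To evaluate $F$, divide $G$ into small cells of equal Haar measure, for example by Euler angles. Replace $g\mapsto|x(gS)-x(S)|$ and $g\mapsto\tilde\phi(gS)$ by step functions. Both maps have polynomial Lipschitz constants. The quantiles $\rho_t$ change by at most the uniform error of the first step function. By \eqref{eq:AY}, the matrices $\tilde\Psi_s$ change by at most $\sqrt2$ times the uniform error of the second. So grids of size polynomial in $k/(\epsilon\eta)$ give accuracy $\eta$. What remains is sorting, matrix multiplication and matrix square roots of polynomial size. \qed

\end{document}
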